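# Limits of Robust Stability for Quantum Systems with a Nonlinear Coupling Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petersen, Ugrinovskii and James gave a scaled bounded real condition for the robust mean square stability of a linear quantum system whose coupling operator $L_1$ is perturbed by a function $f(q)$ of a quadrature. However narrow the sector containing $f$, their condition requires the slope of $f$ to be below $1/\|G\|_\infty$, where $G$ is the transfer function from a force on $q$ to $L_1$. We show that if the static susceptibility of $q$ is nonzero, the slope bound can never be raised to $1/|G(0)|$. This is the exact threshold for smooth $f$ in a sufficiently narrow sector, provided the imaginary part of the susceptibility does not vanish at positive frequencies.

Instability does not require a large perturbation. Suppose that $q$ commutes with $L_1$ and that the susceptibility has relative degree two. Then the Weyl perturbation $\epsilon e^{iKq/\epsilon}$, of norm $\epsilon$, destroys mean square stability for every $\epsilon>0$ once $K|G(0)|>1$. If the susceptibility has a nondegenerate dominant zero in the open right half plane and $K$ exceeds an explicit threshold, the energy grows exponentially from every faithful state and almost every coherent state. In two-mode examples this threshold is arbitrarily close to $1/\|G\|_\infty$. Hence the constant in the known slope bound cannot be improved, even for perturbations of arbitrarily small norm.

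## I. Introduction

The classical circle criterion restricts the sector of a nonlinearity and places no restriction on its slope. In its quantum counterpart for Hamiltonian perturbations [2], a derivative bound is assumed, but its size does not enter the frequency domain condition. The paper [1] treats perturbations $L=L_1+f(q)$ of the coupling operator. There the slope bound $|f'|^2\le\delta_2$ does enter the condition, and it remains as the sector shrinks to zero. This paper asks whether that restriction is real, and how far it can be relaxed.

Later work includes Popov conditions for Hamiltonian perturbations [3], [4], sufficient conditions for Hamiltonian perturbations in Weyl form [5], and controller synthesis for parametric uncertainty in the coupling operator [6]. The paper [7] computes the first order change in the invariant state under Weyl perturbations of the coupling operators. We know of no earlier necessary condition for the nonlinear class of [1].

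Our main result, Theorem 4, shows that adding an operator of arbitrarily small norm to the coupling operator of a stable linear system can make its energy grow exponentially. The hypotheses are that $q$ commutes with $L_1$, that its susceptibility has relative degree two and a nondegenerate dominant unstable zero, and that the slope exceeds a threshold. The perturbation $\epsilon e^{iKq/\epsilon}$ interferes with $L_1$ and creates a periodic potential for $q$ whose depth is proportional to the amplitude of $L_1$. This potential pins $q$, so the other variables follow the unstable zero dynamics. Their growth deepens the potential, and the total probability of ever leaking out is small.

We also prove a DC gain obstruction for systems with nonzero static susceptibility. A Popov type condition attains it in narrow sectors when the susceptibility is, up to sign, strictly negative imaginary.

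Several ideas are borrowed. Pinning by a small, rapidly oscillating potential is known from classical gradient systems [8], and trapping governed by an adiabatic invariant from the theory of capture into resonance [9]. DC gain conditions are characteristic of negative imaginary systems [10]. The Lyapunov operator in Theorem 1 is of Lur'e–Postnikov type, as in [3], and Theorem 2 uses a coherent state limit in the manner of [11]. The passage from classical to operator inequalities uses standard semiclassical estimates [12].

Section II defines the systems and extracts the slope restriction from [1]. Section III treats narrow sectors, and Section IV treats Weyl perturbations. Section V gives two-mode examples, including the sharpness result. Section VI concludes.

## II. Quantum Systems

Let $x$ be the vector of position and momentum operators of $n$ modes, with $[x_j,x_l]=i\Omega_{jl}$, and write $|x|^2=x^Tx$. For an operator $Y$, put $\operatorname{Re}Y=(Y+Y^*)/2$ and $\operatorname{Im}Y=(Y-Y^*)/(2i)$. We consider systems $(I,L,H)$ with
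$$H=\tfrac12x^TMx,\qquad L=L_1+f(q),\qquad L_1=N^Tx,\qquad q=E^Tx,$$
where $M$ is real symmetric, $N\in\mathbb C^{2n}$ and $0\neq E\in\mathbb R^{2n}$. The generator is
$$\mathcal G(X)=-i[X,H]+\tfrac12L^*[X,L]+\tfrac12[L^*,X]L .$$
In [1], $f$ is a power series in a complex linear combination $\zeta$ of the system variables. Unless $\zeta$ is a multiple of a self-adjoint operator, its spectrum is the whole plane, and the slope bound makes $f$ affine by Liouville's theorem. We therefore take $\zeta=q$.

Define
$$A=\Omega\big(M-\operatorname{Im}(N\bar N^T)\big),\qquad B=-\Omega E,$$
$$\chi(s)=E^T(sI-A)^{-1}B,\qquad G(s)=N^T(sI-A)^{-1}B .$$
The matrix $A$ is assumed to be Hurwitz throughout. The functions $\chi$ and $G$ give the responses of $q$ and $L_1$ to a force on $q$, and $\chi$ is called the susceptibility. Note that $E^TB=0$.

The set $\mathcal W$ consists of the smooth functions $f:\mathbb R\to\mathbb C$ which satisfy the bounds of [1],
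$$|f(q)|^2\le\gamma^{-2}q^2+\delta_1,\qquad |f'(q)|^2\le\delta_2,\qquad |f''(q)|^2\le\delta_3,$$
and whose higher derivatives are bounded. The last requirement serves only to define the dynamics. All our destabilizing functions are entire, so they are power series as in [1].

**Lemma 1.** *Let $f\in\mathcal W$ and $w=\operatorname{Im}(L_1^*f'(q))$. On Schwartz vectors,*
$$\mathcal G(XY)=\mathcal G(X)Y+X\mathcal G(Y)+[L^*,X][Y,L],\tag{1}$$
$$\mathcal G(x)=Ax+Bw+r(q),\qquad r=B\operatorname{Im}(\bar ff')-\Omega\operatorname{Im}(\bar fN),\tag{2}$$
$$\mathcal G(f(q))=f'(q)\mathcal G(q)+\kappa_0f''(q),\tag{3}$$
*where the constant $\kappa_0$ depends only on $M,N,E$.*

*Proof.* Expanding both sides gives (1). For (2), use $-i[x,H]=\Omega Mx$ and $[x,L]=i\Omega(N+Ef')$. For (3), note that $[f,L]=[q,L_1]f'$, that $[f,H]-f'[q,H]$ is a constant multiple of $f''$, and that the same is true of $[L^*,f']$. □

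Let $\mathcal A_j$ be the span of the operators $\phi(q)x_{i_1}\cdots x_{i_l}$, where $l\le j$ and $\phi$ is bounded with all its derivatives. We write $\langle\cdot\rangle_t$ for expectation, and $\mathrm{Prob}_t$ for probability, in the state at time $t$.

**Lemma 2.** *Each $f\in\mathcal W$ defines a trace preserving evolution. If the initial state is a Schwartz vector and $X$ is bounded or in $\mathcal A_2$, then*
$$\langle X\rangle_t=\langle X\rangle_0+\int_0^t\langle\mathcal G(X)\rangle_s\,ds,\tag{4}$$
*where $\mathcal G(X)$ is read as a quadratic form on the domain of $|x|^2$.*

*Proof.* We use Theorems 2.3, 2.5 and 4.1 of [13], which give the following. Let $\Lambda\ge I$ be self-adjoint and let $J=-iH-\frac12L^*L$. Suppose that $J$, $L$ and $\Lambda^{1/2}L$ are $\Lambda$-bounded, and that $\mathcal G(\Lambda^2)\le C\Lambda^2$ on a core of $\Lambda^2$. Then the equation $d\psi=J\psi\,dt+L\psi\,dW$, with $W$ a Wiener process and $\psi_0\in D(\Lambda)$, has a unique solution with $\mathbb E\|\Lambda\psi_t\|^2$ locally bounded. The state $\mathbb E|\psi_t\rangle\langle\psi_t|$ has constant trace. It satisfies (4) for $X=X_1^*X_2$ whenever $X_1,X_2$ are $\Lambda^{1/2}$-bounded and $X,X^*$ are $\Lambda$-bounded.

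Take $\Lambda=|x|^2$. We have $\mathcal A_j\mathcal A_l\subset\mathcal A_{j+l}$, and $\mathcal A_j$ consists of $\Lambda^{j/2}$-bounded operators. Since $f(q)=f(0)+q\int_0^1f'(sq)\,ds$, we have $L\in\mathcal A_1$, $\mathcal G(x_j)\in\mathcal A_1$ and $[x_j,L]\in\mathcal A_0$. Then (1) gives $\mathcal G(\Lambda^2)\in\mathcal A_4$, so the hypotheses hold. The evolution extends to all states by linearity and continuity. □

Form inequalities for $\mathcal G(X)$ extend from Schwartz vectors to $D(\Lambda)$ by continuity, and we use this without comment.

**Definition 1** (see [1]). The system is *mean square stable* if there are $c_1,c_2>0$ and $c_3\ge0$ such that, for all initial states,
$$\langle|x|^2\rangle_t\le c_1e^{-c_2t}\langle|x|^2\rangle_0+c_3\qquad\forall t\ge0.\tag{5}$$
It is *robustly mean square stable* if the same constants serve for all $f\in\mathcal W$.

After the unitary change from annihilation and creation operators to $x$, the condition of [1, Theorem 2] asks for $\tau_1,\tau_3,\tau_4>0$ such that
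$$\left\|\begin{bmatrix}\gamma^{-1}\sqrt{\tau_3^2+\tau_4^2}\,E^T\\ \tau_1N^T\end{bmatrix}(sI-A)^{-1}\Omega\begin{bmatrix}\sqrt{\delta_2(\tau_1^{-2}+\tau_4^{-2})}\,E&\tau_3^{-1}\bar N\end{bmatrix}\right\|_\infty<1.\tag{6}$$
It involves neither $\delta_1$ nor $\delta_3$.

**Lemma 3.** *Condition (6) can be satisfied for some $\gamma$ if and only if $\delta_2\|G\|_\infty^2<1$.*

*Proof.* The lower left entry is $-\sqrt{\delta_2(1+\tau_1^2/\tau_4^2)}\,G$, which gives necessity. For sufficiency, take $\tau_1=1$, then $\tau_3=\tau_4$ large, and then $\gamma$ large. The other three entries become arbitrarily small. □

## III. Perturbations in a Narrow Sector

We first relax the slope restriction by means of a Popov parameter.

**Theorem 1.** *Suppose there is a real $\theta$ such that*
$$\tfrac{\delta_2}{2}\big(|G(i\omega)|^2+|G(-i\omega)|^2\big)+\theta\omega\operatorname{Im}\chi(i\omega)<1\qquad\forall\omega\ge0.\tag{7}$$
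*Then there is a $\gamma_0$ such that the system is robustly mean square stable for all $\gamma\ge\gamma_0$ and all $\delta_1,\delta_3$.*

*Proof.* The left side of (7) is even in $\omega$ and vanishes at infinity. Also $E^TA(sI-A)^{-1}B=s\chi(s)$. The strict Kalman–Yakubovich–Popov lemma [14] therefore gives a real symmetric $P$ and $\eta>0$ such that, for all real $\xi$ and $v$,
$$2\xi^TP(A\xi+Bv)-\theta vE^TA\xi+\delta_2|N^T\xi|^2-v^2\le-\eta|\xi|^2.\tag{8}$$
Setting $v=0$ shows that $P>0$. Define
$$V=x^TPx-\theta\operatorname{Im}(L_1^*f(q)).$$

Let $\gamma\ge1$, fix a unit Schwartz vector $\psi$, and put $\beta=\langle|x|^2\rangle^{1/2}\ge1$. Write $\approx$ when two expectations differ by at most $C\beta^2/\gamma+C'\beta$. Here $C$ and $C'$ are independent of $\psi$, $f$ and $\gamma$, and $C$ is also independent of $\delta_1,\delta_3$.

We have $\|f\psi\|\le C\beta/\gamma+\sqrt{\delta_1}$ and $|r|\le C|f|$. Hence $V\approx x^TPx$, and (1)–(3) give
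$$\mathcal G(x^TPx)\approx2\operatorname{Re}\,x^TP(Ax+Bw),\qquad \mathcal G(L_1^*f)\approx L_1^*f'\,E^TAx .$$
The commutator of $L_1^*f'$ with $E^TAx$ is a combination of $f'$ and $L_1^*f''$, so it is $\approx0$. Thus
$$\mathcal G(V)\approx\operatorname{Re}\big(2x^TP(Ax+Bw)-\theta wE^TAx\big).$$
Moving $f'$ to the left of $L_1^*$ in $w$ gives $\|w\psi\|\le\sqrt{\delta_2}\,\|L_1\psi\|+C'$.

The difference of the two sides of (8) is a sum of squares of real linear forms. So (8) remains true for $\xi=x$ and $v=w$, with symmetrized products. Combining these facts,
$$\langle\mathcal G(V)\rangle\le-(\eta-C/\gamma)\beta^2+C'\beta .$$
For large $\gamma$, the operator $V$ is bounded above and below by positive multiples of $|x|^2$, up to additive constants, and $\mathcal G(V)+cV\le C'$ for some $c>0$. Lemma 2 now gives (5) for Schwartz vectors. Approximation and lower semicontinuity of $\langle|x|^2\rangle$ extend it to all states. □

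The parameter $\theta$ has no effect at $\omega=0$. The next theorem shows that no other method can remove the restriction there.

**Theorem 2.** *Suppose $\chi(0)\ne0$ and $\delta_2|G(0)|^2\ge1$. For any $\gamma>0$, $\delta_1\ge0$ and $\delta_3>0$, there is an entire $f\in\mathcal W$ for which the system is not mean square stable.*

*Proof.* Put $x_0=-A^{-1}B/\chi(0)$ and $m=i/\overline{G(0)}$. Then $|m|^2\le\delta_2$ and
$$E^Tx_0=1,\qquad Ax_0+B\operatorname{Im}\big(\overline{N^Tx_0}\,m\big)=0.\tag{9}$$
Choose a smooth real $\phi$ supported in $(1/2,2)$, with $\phi(1)=0$, $\phi'(1)=1$, $|\phi'|\le1$ and $|\phi|\le\eta$. Let $f_0$ be the odd function equal to $m\sum_{l\ge l_0}4^l\phi(4^{-l}q)$ for $q\ge0$. The summands have disjoint supports. Let $f$ be the convolution of $f_0$ with the standard Gaussian density.

The function $f$ is entire and odd, its derivatives are bounded, and
$$|f'|\le|m|,\qquad |f''|\le|m|4^{-l_0}\|\phi''\|_\infty .$$
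From $|f_0(q)|\le2\eta|m||q|$ we get $|f|+|f'|\le C\eta(1+|q|)$. Since $f(0)=0$, this gives $|f(q)|\le C\eta|q|$. So $f\in\mathcal W$ if we take $\eta$ small and then $l_0$ large.

Let $R=4^l$ with $l\ge l_0$. For all $q$, we have $|f_0(q)|\le|m||q-R|$ and $|f_0'(q)-m|\le C|q-R|/R$. Hence
$$|f(q)|+R|f'(q)-m|\le C(1+|q-R|),$$
with $C$ independent of $R$. Put $\tilde x=x-Rx_0$, so that $q-R=E^T\tilde x$. By (2) and (9),
$$\mathcal G(\tilde x)=A\tilde x+B\operatorname{Im}\big((N^T\tilde x)^*f'\big)+RB\operatorname{Im}\big(\overline{N^Tx_0}(f'-m)\big)+r .$$
Then (1) gives $\mathcal G(|\tilde x|^2)\le C|\tilde x|^2$, uniformly in $R$.

Start from the coherent state centered at $Rx_0$. Then $\langle|\tilde x|^2\rangle_t\le ne^{Ct}$, so $R^{-2}\langle|x|^2\rangle_t\to|x_0|^2$ for each $t$ as $l\to\infty$. Thus (5) would imply $1\le c_1e^{-c_2t}$ for all $t$, which is impossible. □

**Corollary 1.** *Suppose $\operatorname{Im}\chi(i\omega)\ne0$ for all $\omega>0$, and let $\delta_3>0$. The system is robustly mean square stable for some $\gamma$ if and only if $\delta_2|G(0)|^2<1$.*

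*Proof.* The Kramers–Kronig relation $\chi(0)=-\frac2\pi\int_0^\infty\operatorname{Im}\chi(i\omega)\,d\omega/\omega$ shows that $\chi(0)\neq0$. Theorem 2 then gives necessity. If $\delta_2|G(0)|^2<1$, the first term of (7) is at least one only on a compact subset of $(0,\infty)$. Hence (7) holds for a large $\theta$ of the appropriate sign. □

## IV. Weyl Perturbation Coupling Operators

We now consider
$$f(q)=\epsilon e^{ikq},\qquad k=K/\epsilon,\qquad \epsilon,K>0.\tag{10}$$
This operator has norm $\epsilon$ and slope $K$. It lies in $\mathcal W$ for every $\gamma$, with $\delta_1=\epsilon^2$, $\delta_2=K^2$ and $\delta_3=K^4/\epsilon^2$.

If (10) were coupled to a separate field, or if its real part were added to $H$, it would contribute only bounded terms to the drift and diffusion of $x$. Stability would then be preserved. The effects below come from its interference with $L_1$.

**Assumption 1.** $[q,L_1]=0$, and $\mu=E^TAB\neq0$; that is, $\chi$ has relative degree two.

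**Theorem 3.** *Suppose Assumption 1 holds and $K|G(0)|>1$. Then for every $\epsilon>0$, the system with perturbation (10) is not mean square stable.*

Theorems 2 and 3 rule out the uniform decay (5), but they do not assert that the energy is unbounded. For that we use a zero of $\chi$.

**Assumption 2.** The function $\chi$ has a zero $s_0=\sigma+i\omega_0$ with $\sigma>0$. No zero has larger real part, and those with real part $\sigma$ are simple. The denominator in the following definition is nonzero:
$$K_0=\frac1{|G(s_0)|}\quad\text{if }\omega_0=0,\qquad K_0=\frac{2|G(s_0)-G(\bar s_0)|}{\big||G(s_0)|^2-|G(\bar s_0)|^2\big|}\quad\text{if }\omega_0\ne0 .$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $K>K_0$. Let $\epsilon>0$ and $\eta\in(0,1)$ be arbitrary, and let $f$ be given by (10). Then there are $c_0>0$, quadratures $y_t$ with bounded coefficients, and an operator $0\le Y\le I$ such that, for every initial state $\rho$,*
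$$\liminf_{t\to\infty}\mathrm{Prob}_t\big(y_t\ge c_0e^{\sigma t}\big)\ge\operatorname{Tr}(\rho Y).\tag{11}$$
*The right side exceeds $1-\eta$ for some Gaussian state. It is positive for every faithful state and for almost every coherent state. From all these states,*
$$\liminf_{t\to\infty}e^{-2\sigma t}\langle|x|^2\rangle_t>0 .$$

The two theorems are proved together. For Theorem 3, set $s_0=\sigma=\omega_0=0$. The parameters $\epsilon$ and $K$ are fixed from now on, and constants may depend on them.

### A. Coordinates near the pinned motion

By Assumption 1, the quadrature $p=\mu^{-1}E^TAx$ satisfies $[q,p]=i$. Complete $(q,p)$ to canonical variables, and rename them $x=(q,p,z)$. This changes $|x|^2$ only by bounded factors. Now $L_1=N_0q+N_1^Tz$, and $H$ depends on $p$ only through $\mu p^2/2$. Hence
$$Ax=(\mu p,\ -\nu q-u^Tz,\ A_0z+B_0q),\qquad B=(0,1,0),\tag{12}$$
for some real $\nu,u,A_0,B_0$. It follows that $\chi(s)=\mu\det(sI-A_0)/\det(sI-A)$. So the eigenvalues of $A_0$ in the closed right half plane are the zeros of $\chi$ there, with multiplicity.

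Define
$$x_*(t)=\operatorname{Re}\big(e^{i\omega_0t}(s_0I-A)^{-1}B\big)=(q_0,0,\xi(t)).$$
Here $q_0=\chi(s_0)$, which is zero if $\sigma>0$. Since $\dot x_*=(A-\sigma I)x_*+B\cos\omega_0t$, we have
$$\nu q_0+u^T\xi=\cos\omega_0t,\qquad\dot\xi=(A_0-\sigma I)\xi+B_0q_0.\tag{13}$$
Put $\ell(t)=N^Tx_*(t)=\frac12(G_+e^{i\omega_0t}+G_-e^{-i\omega_0t})$, where $G_+=G(s_0)$ and $G_-=G(\bar s_0)$. Then
$$K|\ell(t)|>|\cos\omega_0t|\qquad\forall t.\tag{14}$$
This is immediate if $\omega_0=0$. Otherwise it follows from $K>K_0$ and the identity
$$2(\bar G_+\ell-G_-\bar\ell)=(|G_+|^2-|G_-|^2)e^{i\omega_0t},$$
which shows that $\ell\ne0$ and, on taking real parts, that $|\cos\omega_0t|\le K_0|\ell|$. In particular, $m_0=\min_t|x_*(t)|>0$.

The scaled force on $q$ is
$$\Phi(q,z')=-\nu q_0-u^Tz'+K\operatorname{Re}\big(\overline{(N_0q_0+N_1^Tz')}\,e^{ikq}\big).$$
Let $\varphi(t)$ be a continuous argument of $\ell(t)$, and define $q_*(t)$ by
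$$kq_*=\varphi+\operatorname{sgn}(\mu)\arccos\frac{\cos\omega_0t}{K|\ell|}.$$
By (13) and (14),
$$\Phi(q_*,\xi)=0,\qquad\varpi^2:=-\mu\,\partial_q\Phi(q_*,\xi)=|\mu|k\sqrt{K^2|\ell|^2-\cos^2\omega_0t}>0,$$
and we take $\varpi>0$. The functions $\xi,\varpi,\dot q_*$ and $e^{ikq_*}$ are smooth and periodic, or constant.

Let $h=h_0e^{-\sigma t/2}$, where $h_0\in(0,1]$ will be small. Adding a constant multiple of $2\pi/k$ to $q_*$, we arrange that $|q_*-h^{-2}q_0|\le C(1+t)$, uniformly in $h_0$. On classical phase space, introduce the variables
$$Q=q-q_*,\qquad U=h(\mu p-\dot q_*),\qquad Z=h^2z-\xi,$$
and the vector field
$$\mathcal D=\partial_t+\mu p\,\partial_q+h^{-2}\Phi(q,h^2z)\,\partial_p+(A_0z+h^{-2}q_0B_0)^T\nabla_z .$$
Let $W(t,Q,Z)=-\mu\int_0^Q\Phi(q_*+v,\xi+Z)\,dv$. Using (13),
$$\mathcal DQ=\frac Uh,\qquad\mathcal DU=-\frac{\partial_QW}h-\frac\sigma2U-h\ddot q_*,\qquad\mathcal DZ=(A_0-\sigma I)Z.\tag{15}$$

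Call a smooth function *regular* if it and each of its derivatives in $(Q,U,Z)$ are bounded, uniformly in $h_0$ and in the times considered.

### B. A trapping observable

The proofs need two lemmas. The first constructs a function which is concentrated near the pinned motion and does not decrease along $\mathcal D$.

**Lemma 4.** *Consider the time interval $[0,\infty)$ if $\sigma>0$, and any fixed interval $[0,T]$ if $\sigma=0$. For all small $h_0$, there is a regular function $0\le a\le1$ with the following properties.*

1. *It is supported in a fixed bounded set of $(Q,U,Z)$, on which $|Z|\le m_0/4$.*
2. *At $t=0$, it equals one on a fixed neighborhood of the origin.*
3. *The function $\mathcal Da$ is regular and nonnegative.*

*Proof.* We use a corrected action variable,
$$\Psi=\varpi^{-1}\big(\tfrac12U^2+W+h\lambda QU\big),\qquad\lambda=\frac\sigma4+\frac{\dot\varpi}{2\varpi}.$$
On bounded sets, and up to errors $O(|Q|^3+|Z|)$, we have
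$$W=\tfrac12\varpi^2Q^2,\qquad\partial_tW=\varpi\dot\varpi Q^2,\qquad Q\,\partial_QW=\varpi^2Q^2 .$$
The terms of order $h^{-1}$ in (15) cancel in $\mathcal D(\frac12U^2+W)$. Thus $\Psi$ and $\mathcal D\Psi$ have uniformly bounded derivatives on bounded sets. Up to errors $O(|Q|^3+|Z|+h)$,
$$\mathcal D(\tfrac12U^2+W)=-\tfrac\sigma2U^2+\varpi\dot\varpi Q^2,\qquad\mathcal D(h\lambda QU)=\lambda(U^2-\varpi^2Q^2).$$
Including the derivative of $\varpi^{-1}$, and using the value of $\lambda$, gives
$$\mathcal D\Psi=-\tfrac\sigma2\Psi+O(|Q|^3+|Z|+h).$$
If $\sigma=0$, then $\lambda=0$, $\ddot q_*=0$ and $\partial_tW=0$, so in fact $\mathcal D\Psi=O(|Z|)$.

In both cases there are therefore $r_0,\kappa>0$ such that, for $Q^2+U^2\le r_0^2$ and $|Z|\le1$,
$$\Psi\ge\kappa(Q^2+U^2)-C(|Z|+h),\qquad\mathcal D\Psi\le-\tfrac\sigma4\Psi+C(|Z|+h).\tag{16}$$
Put $d=\kappa r_0^2/4$. Let $\vartheta$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$.

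If $\sigma>0$, Assumption 2 gives a matrix $S>0$ with $(A_0-\sigma I)^TS+S(A_0-\sigma I)\le0$. In this case set
$$a=\vartheta(\Psi/d)\,\vartheta(Z^TSZ/\beta^2).$$
If $\sigma=0$, set
$$a=\vartheta(\Psi/d-t/T)\,\vartheta(|e^{-A_0t}Z|^2/\beta^2).$$
These formulas are used for $Q^2+U^2<r_0^2$, and $a=0$ elsewhere.

Choose $\beta>0$ small, and then $h_0$ small. The second factor makes $|Z|$ small on the support. By (16), $\Psi>3d$ near $Q^2+U^2=r_0^2$, so $a$ is smooth. Properties 1 and 2 follow, as does the regularity of $a$ and $\mathcal Da$.

By (15), the second factor does not decrease along $\mathcal D$. For the first factor with $\sigma>0$, the derivative $\vartheta'$ is nonzero only where $\Psi\ge d$, and there $\mathcal D\Psi<0$ by (16). With $\sigma=0$, (16) gives $\mathcal D(\Psi/d-t/T)<0$. Hence $\mathcal Da\ge0$. □

Write $b^w$ for the Weyl quantization of $b$, regarded as a function of $(q,p,z)$. A regular $b$ has uniformly bounded derivatives in $(q,hp,h^{1/2}z)$, and these are canonical variables with Planck constant $h$. The Calderón–Vaillancourt theorem and the sharp Gårding inequality [12, Theorems 4.23 and 4.32] therefore give
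$$\|b^w\|\le C,\qquad\text{and}\qquad b\ge0\ \Longrightarrow\ b^w\ge-Ch.\tag{17}$$
The constants depend only on bounds for finitely many of these derivatives.

**Lemma 5.** *Let $X_t=a^w$, with $a$ as in Lemma 4. Then*
$$\dot X_t+\mathcal G(X_t)\ge-C(1+t)h,$$
*where $C$ is independent of $t$ and $h_0$.*

*Proof.* Since $X=X_t$ is self-adjoint,
$$\mathcal G(X)=-i[X,H]+\operatorname{Re}(L_1^*[X,L_1])+\operatorname{Re}(L_1^*[X,f])+\operatorname{Re}(f^*[X,L]).\tag{18}$$
Let $\{\cdot,\cdot\}$ denote the Poisson bracket. For a linear form $l$, the Weyl calculus gives the exact identities
$$l\,b^w=\big(lb+\tfrac i2\{l,b\}\big)^w,\qquad[b^w,l]=i\{b,l\}^w,\qquad-i[b^w,H]=\{b,H\}^w,$$
$$[a^w,f]=(f\,\Delta a)^w,\qquad\Delta a=a|_{p+k/2}-a|_{p-k/2}.$$

Because $L_1$ does not contain $p$, a bracket with $L_1$ or $\bar L_1$ involves only $\partial_p=\mu h\partial_U$ and $\nabla_z=h^2\nabla_Z$. Each such bracket gains a factor $h$. The function $f$ is regular. By Taylor's formula, $\Delta a/h$ and $(\Delta a-k\partial_pa)/h^3$ are regular, with bounded support.

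We now estimate the terms of (18) in operator norm, using (17). The last term is $O(h)$. The first two sum to
$$\big((Ax)^T\nabla a\big)^w+O(h^2).$$
For the third, write
$$L_1=h^{-2}\big(N_0q_0+N_1^T(\xi+Z)\big)+N_0(q-h^{-2}q_0),$$
and recall that $q-h^{-2}q_0=Q+O(1+t)$. Since $k\epsilon=K$, the third term equals
$$\Big(h^{-2}K\operatorname{Re}\big(\overline{(N_0q_0+N_1^Th^2z)}\,e^{ikq}\big)\,\partial_pa\Big)^w+O((1+t)h).$$

Replacing $q$ by $h^{-2}q_0$ in the last two components of $Ax$ in (12) costs a further $O((1+t)h)$. Altogether,
$$\dot X_t+\mathcal G(X_t)=(\mathcal Da)^w+O((1+t)h).$$
The lemma follows by applying (17) to $\mathcal Da\ge0$. □

### C. Proof of Theorems 3 and 4

The operators $X_t$ and $\mathcal G(X_t)$ are bounded and depend smoothly on $t$ in norm. Lemmas 2 and 5 therefore give, for every initial state and all $t_1\le t_2$,
$$\langle X_{t_2}\rangle_{t_2}\ge\langle X_{t_1}\rangle_{t_1}-C\int_{t_1}^{t_2}(1+t)h\,dt.\tag{19}$$

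Put $y_t=x_*(t)^Tx/|x_*(t)|$. On the support of $a$,
$$h^2y_t=|x_*|+\frac{q_0h^2(q-h^{-2}q_0)+\xi^TZ}{|x_*|}\ge\frac{m_0}2$$
for small $h_0$. Let $0\le\Theta\le1$ be smooth, equal to zero below $m_0/4$ and to one above $m_0/2$. Then $\Theta(h^2y_t)-a$ is regular and nonnegative. The Weyl quantization of a function of one quadrature agrees with its functional calculus. So (17) gives
$$\mathrm{Prob}_t\big(y_t\ge m_0h^{-2}/4\big)\ge\langle X_t\rangle_t-Ch.\tag{20}$$

Let $\psi_{h_0}$ be the pure Gaussian state centered at $Q=U=Z=0$ at time zero, with variances $h_0/2$ in $q$, $1/(2h_0)$ in $p$, and $1/2$ in each component of $z$. Its Wigner function concentrates at the origin of $(Q,U,Z)$ as $h_0\to0$. Hence, in this state,
$$\langle X_0\rangle_0\to1,\qquad h_0^4\langle|x|^2\rangle_0\to|x_*(0)|^2.\tag{21}$$

*Proof of Theorem 3.* Here $h=h_0$ and $|x_*|=m_0$. Fix $T$ and start from $\psi_{h_0}$. By (19)–(21),
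$$\liminf_{h_0\to0}h_0^4\langle|x|^2\rangle_T\ge m_0^2/16 .$$
Thus (5) would imply $1/16\le c_1e^{-c_2T}$ for every $T$, which is impossible. □

*Proof of Theorem 4.* Define $Y_t$ by $\operatorname{Tr}(\rho Y_t)=\langle X_t\rangle_t$. By (17), $-Ch\le Y_t\le1+Ch$. By (19), the family
$$Y_t-C\int_t^\infty(1+s)h_0e^{-\sigma s/2}\,ds$$
is nondecreasing. Therefore $Y_t$ converges strongly to an operator $0\le Y\le I$, and $Y\ge X_0-C'h_0$ with $C'$ independent of $h_0$.

By (21), we can fix $h_0$ so that $\langle\psi_{h_0},Y\psi_{h_0}\rangle>1-\eta$. Letting $t\to\infty$ in (20) gives (11), with $c_0=m_0/(4h_0^2)$.

Since $Y\neq0$, we have $\operatorname{Tr}(\rho Y)>0$ for faithful $\rho$. Unnormalized coherent vectors depend holomorphically on their amplitude and span a dense subspace. Their images under $Y^{1/2}$ thus form a nonzero entire function, which vanishes only on a null set. Finally, $|x|^2\ge y_t^2$, so (11) gives the growth of $\langle|x|^2\rangle_t$. □

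## V. The Case of Two Modes

Let $x=(q,p,z_1,z_2)$, with $[q,p]=[z_1,z_2]=i$. The first example shows that the slope restriction of [1] can be conservative by an unbounded factor. The second shows that it cannot be relaxed by any universal factor.

### A. An optomechanical system

For $0<g<\sqrt2$, take
$$H=\tfrac12(q^2+p^2+z_1^2+z_2^2)+gqz_1,\qquad L_1=z_1+iz_2 .$$
The characteristic polynomial $s^4+2s^3+3s^2+2s+2-g^2$ is Hurwitz, and
$$\frac1{\chi(s)}=s^2+1-\frac{g^2}{s^2+2s+2},\qquad G(s)=\frac{-ig\,\chi(s)}{s+1+i}.$$
Assumption 1 holds, and $\operatorname{Im}\chi(i\omega)<0$ for all $\omega>0$.

By Corollary 1 and Theorem 3, the system with $L=L_1+\epsilon e^{ikq}$ is mean square stable when $\epsilon k$ is below
$$\frac1{|G(0)|}=\frac{2-g^2}{\sqrt2\,g},$$
and is not when $\epsilon k$ is above it. Since $|G(-i)|=\sqrt5/g$, condition (6) requires $\epsilon k<g/\sqrt5$. As $g\to0$, the slope certified by (6) tends to zero, while the true threshold tends to infinity.

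### B. A stabilized parametric amplifier

**Corollary 2.** *Let $\eta>0$.*

1. *There are a two-mode system and constants $\gamma,\delta_2$ satisfying (6) such that, with $K=(1+\eta)\sqrt{\delta_2}$, the conclusions of Theorem 4 hold for every $\epsilon>0$.*
2. *There are a two-mode system and a slope $K$ with $K|G(0)|<\eta$ such that the conclusions of Theorem 4 hold for every $\epsilon>0$.*

*Proof.* For $\sigma,R>0$ and $\tau\ge0$, put $\nu=\frac32+\sigma(\sigma+2)$ and
$$b_1=R,\qquad u_2=(1+2\tau)R,\qquad u_1=\frac{(\sigma+\frac12)^4}{(2\sigma+2)b_1},\qquad b_2=-\frac{(\sigma+\frac32)^4}{(2\sigma+2)u_2}.$$
Define
$$H=\tfrac12(p^2+\nu q^2)+\tfrac12q\big[(u_1-b_2)z_1+(u_2+b_1)z_2\big]+\tfrac{1+\sigma}2(z_1z_2+z_2z_1),$$
$$L_1=z_1+iz_2+N_0q,\qquad N_0=\tau R-\tfrac i2(u_1+b_2).$$
The nominal drift has the form (12), with
$$\mu=1,\qquad u=(u_1,u_2)^T,\qquad B_0=(b_1,b_2)^T,\qquad A_0=\operatorname{diag}(\sigma,-\sigma-2).$$

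Write $D(s)=(s-\sigma)(s+\sigma+2)$. Then
$$\det(sI-A)=(s^2+\nu)D(s)+u_1b_1(s+\sigma+2)+u_2b_2(s-\sigma)=(s+\tfrac12)^4 .$$
The last equality holds because the two sides have the same three leading coefficients and agree at both roots of $D$. Thus $A$ is Hurwitz, and
$$\chi(s)=\frac{D(s)}{(s+\frac12)^4},\qquad G(s)=\frac{N_0D(s)+b_1(s+\sigma+2)+ib_2(s-\sigma)}{(s+\frac12)^4}.$$
Assumptions 1 and 2 hold, with $s_0=\sigma$ and $K_0=1/|G(\sigma)|$. As $R\to\infty$, $G/R$ converges in $H^\infty$ to
$$G_\infty(s)=\frac{(s+\sigma+2)\big(1+\tau(s-\sigma)\big)}{(s+\frac12)^4}.$$

For part 1, take $\tau=0$. Then $|G_\infty(i\omega)|$ decreases with $|\omega|$, so
$$\|G_\infty\|_\infty=16(\sigma+2),\qquad G_\infty(\sigma)=\frac{2\sigma+2}{(\sigma+\frac12)^4}.$$
Both tend to $32$ as $\sigma\to0$. For small $\sigma$ and large $R$, we can therefore choose $\delta_2$ with
$$\frac{K_0}{1+\eta}<\sqrt{\delta_2}<\frac1{\|G\|_\infty}.$$
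Lemma 3 and Theorem 4 now apply.

For part 2, take $\tau=1/\sigma$. Then $G_\infty(0)=0$ and $G_\infty(\sigma)\neq0$, so $K_0|G(0)|\to0$ as $R\to\infty$. □

In this example, the mode $(z_1,z_2)$ is an amplifier above threshold, stabilized by its coupling to $(q,p)$. The Weyl perturbation pins $q$ and so opens the stabilizing loop. Part 2 also shows that the phase hypothesis of Corollary 1 cannot be dropped.

## VI. Conclusions

The dependence of the condition in [1] on the slope bound cannot be removed, and its constant is best possible. This remains true for perturbations of arbitrarily small operator norm, which can cause exponential growth in two-mode systems. Their second derivatives are large, but the condition in [1] does not limit these. For an individual system with $\chi(0)\ne0$, the norm $\|G\|_\infty$ can at best be replaced by $|G(0)|$. This is achieved in narrow sectors when $\operatorname{Im}\chi(i\omega)$ has no positive zero.

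We have not found the exact threshold when $\operatorname{Im}\chi(i\omega)$ changes sign. It also remains open whether growth in Theorem 4 occurs from every initial state, and whether perturbations of arbitrarily small norm can destabilize when $[q,L_1]\neq0$, in which case vacuum noise acts directly on $q$.
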